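\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prc}{\Pr\nolimits_{\xi,y}}
\newcommand{\cost}{\mathsf{cost}}

\title{Instance-Optimal Delays for Differential Privacy\\ Against Timing Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private program may still expose its input through the time at which it answers. Ratliff and Vadhan showed that a random delay closes this channel when the program is \emph{timing-stable}, meaning that one record changes its runtime by at most a constant. We remove this assumption. For every program and any $m$ deadlines, we construct one $(\eps,\delta)$-timing-private delay that is nearly the fastest possible on all inputs at once. If any delay with the same $\eps$ and $\delta$ misses a deadline on some input with probability $p$, then ours misses it on that input with probability $O(m^2(p+\delta/\eps))$. The output is unchanged, the case $\delta=0$ is included, and the factor $m^2$ is optimal. Up to a factor $1+\gamma$ in runtime, $m=O(\gamma^{-1}\log H)$ deadlines cover all times up to $H$. The general delay need not be efficiently computable. We give an efficient RAM implementation for programs that can bound their runtime on nearby inputs, and apply it to pairwise comparisons, node-level graph privacy, and pure joint output/timing privacy.
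\end{abstract}

\tableofcontents

\section{Introduction}
Differential privacy (DP)~\cite{DMNS} limits what the result of a computation reveals about any one person. An analyst who submits a query also learns how long the computation took, and this can be enough to break the guarantee. Attacks of this kind have been demonstrated on user-defined queries~\cite{HPN} and on noise samplers~\cite{JMRO}. Ratliff and Vadhan proposed to measure the extra leakage by conditioning on the output.

\begin{definition}[Output-Conditional Timing Privacy~\cite{RV24}]
A program is $(\eps,\delta)$-\emph{OC-timing-private} if the following holds. Let $(Y,T)$ and $(Y',T')$ be its output and runtime on two adjacent datasets, in any compatible execution environments. Then for every $y$ in the supports of both $Y$ and $Y'$, and every set $S$,
\[
\Pr[T\in S\mid Y=y]\le e^\eps\cdot\Pr[T'\in S\mid Y'=y]+\delta .
\]
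\end{definition}

Their main theorem applies to \emph{OC-timing-stable} programs, for which the two conditional runtimes above can always be coupled to differ by at most a constant $t$. It says that such a program becomes timing-private when followed by a suitable random delay. They instantiate it with a delay of length $O(t\log(1/\delta)/\eps)$. Stability is a strong requirement. It fails for sorting, for comparing all pairs of records, and for typical graph algorithms under node-level privacy, all of which are raised as challenges in~\cite{RV24}.

Other work studies \emph{joint output/timing privacy} (JOT-DP), which asks that the pair $(Y,T)$ be DP. Ben Dov, David, Naor, and Tzalik~\cite{BDNT} gave an inefficient conversion from pure DP to pure JOT-DP. Ratliff and Vadhan~\cite{RV25} later gave an efficient one that allows superlinear runtimes. It estimates the input length privately, truncates the input, and calls a program that is already JOT-DP on inputs of bounded length, for example by padding to the worst case. Both conversions change the output distribution. Ghazi and Ratliff~\cite{GR} treat user-level privacy, giving a generic compiler for bounded contributions and an impossibility result for unbounded ones.

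These results concern feasibility. Worst-case padding can be polynomially slower than the original program on ordinary inputs, so two questions remain.
\begin{enumerate}
\item[(1)] How early can an arbitrary program release its output on a given input without violating timing privacy?
\item[(2)] Can a single delay approach this limit on every input?
\end{enumerate}

\subsection{Our Results}
By a \emph{delay} we mean any rule that holds back the output until some time $T_D$ no earlier than the program's own runtime. The rule may inspect the input. We answer the first question with a quantity that we call the \emph{timing envelope} (Section~\ref{sec:envelope}). Our main theorem answers the second.

\begin{theorem}[Consequence of Theorem~\ref{thm:main}]\label{thm:intro}
Let $P$ be any program, and let $0<\eps\le1$, $0\le\delta\le\eps$, $0<\gamma\le1$ and $H\ge2$. There is an $(\eps,\delta)$-timing-private delay $D$ for $P$ with the following property. For every $(\eps,\delta)$-timing-private delay $D^*$ for $P$, every input, environment and output $y$, and every integer $1\le s\le H$,
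\[
\Pr[T_D>(1+\gamma)s\mid Y=y]\le O\!\left(\frac{\log^2H}{\gamma^2}\right)\cdot\left(\Pr[T_{D^*}>s\mid Y=y]+\frac\delta\eps\right).
\]
\end{theorem}

The program need not be stable, and its runtime may be random. The competitor $D^*$ has exactly the same privacy parameters, and it may be designed for the particular input and deadline on which it is compared. For $m$ arbitrary deadlines the factor is $O(m^2)$, and we prove a matching $\Omega(m^2)$ lower bound (Theorem~\ref{thm:lower}).

The comparison is sharper when the input, environment and output determine the runtime. In that case, if any $(\eps,\delta/O(m^2))$-private delay meets a deadline with probability $1\%$, ours meets it with probability $99\%$ (Corollary~\ref{cor:det}).

Theorem~\ref{thm:intro} does not charge the delay for its own computation. Section~\ref{sec:programs} does. There we give a RAM delay program for any program that supplies upper bounds $u_0\le u_1\le\cdots$ on its runtime at distance $0,1,\ldots$ from its input. OC-timing stability is the special case $u_k=T+kt$. For example, triangle listing under node-level privacy then takes near-linear time with high probability when the input happens to be planar, while padding takes cubic time. For programs with polynomially bounded integer outputs, we also obtain \emph{pure} JOT-DP on datasets of unbounded size, with the polynomially small error of~\cite{RV25} and with input-dependent runtime (Theorem~\ref{thm:pure}).

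Choosing a release time amounts to overestimating a statistic privately. Case, Honaker, and Movahedi~\cite{CHM} study this problem under bounded global sensitivity. Beyond global sensitivity, the closest tools are the inverse sensitivity mechanism~\cite{AD} and its shifted versions~\cite{FDY,LRSS}. These rest on the exponential mechanism~\cite{MT} or on private interior point algorithms~\cite{BNS,BNSV,CLNSS}, and their guarantees lose at least a constant factor in $\eps$. In our comparison, such a loss would cost a factor polynomial in $1/\delta$. Our main technical contribution is a selection rule that loses nothing in $\eps$ (Lemma~\ref{lem:select}). It borrows the idea of searching over dyadic scales from the interior point literature.

\subsection{Future Work}
The absolute constant in our theorem is large, and it would have to be reduced for practical use. On a stable program, the delay of~\cite{RV24} is simpler and can be faster than ours, within the limits of Theorem~\ref{thm:intro}. Their theorem is also stated for general privacy measures, whereas we treat only pure and approximate DP. We do not know whether an analogue holds for R\'enyi DP. Finally, we count instructions in an idealized model and make no claim about physical time.

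\section{Preliminaries}
\subsection{Programs and Delays}
We use the model of~\cite{RV24}. An \emph{instance} $\xi=(x,\mathsf{env})$ consists of a dataset and a compatible execution environment. On each instance, a program $P$ halts with probability $1$, with an output $Y$ in a countable set and a runtime $T_P\in\N$. We call $y$ \emph{possible} on $\xi$ if it has positive probability. We then write $\Prc$ for probability on instance $\xi$ conditioned on $Y=y$.

\begin{definition}[Delay]
A \emph{delay} $D$ for $P$ is a randomized rule that maps $(\xi,Y,T_P)$ to a release time $T_D\in\N\cup\{\infty\}$ with $T_D\ge T_P$.
\end{definition}

We allow $T_D=\infty$ so that the main theorem can be stated for all programs. It will not occur under the mild condition of Definition~\ref{def:bound}.

Our explicit programs use the RAM model of~\cite{RV24}. Arithmetic on natural numbers takes one step, the input length is given, $\texttt{RAND}(k)$ draws uniformly from $\{0,\ldots,k\}$ in one step, and $\texttt{NOP}(k)$ idles for $k$ steps. We also let a program read the number of steps executed so far. A program can maintain this counter itself at a constant-factor cost.

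\subsection{Distances and Privacy Measures}
Fix a symmetric adjacency relation on datasets, under which every dataset is adjacent to itself. Unless we say otherwise, concrete datasets are lists, and adjacency means inserting or deleting at most one record. Two instances are adjacent if their datasets are. For an output $y$, let $d_y$ be the path distance in the adjacency graph of the instances on which $y$ is possible.

Two distributions $\mu,\mu'$ are $(\eps,\delta)$-\emph{close} if $\mu(S)\le e^\eps\mu'(S)+\delta$ and $\mu'(S)\le e^\eps\mu(S)+\delta$ for all $S$. We use the standard facts that closeness is preserved by post-processing and by mixtures with common weights, and that the parameters add under adaptive composition.

\begin{definition}[Timing-Private Delay]
A delay $D$ is $(\eps,\delta)$-\emph{timing-private} if, for all adjacent $\xi,\xi'$ and all $y$ possible on both, the laws of $T_D$ under $\Prc$ and $\Pr\nolimits_{\xi',y}$ are $(\eps,\delta)$-close.
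\end{definition}

If $P$ is also $\eps_0$-DP, then $(Y,T_D)$ is $(\eps_0+\eps,\delta)$-DP by composition~\cite{RV24}.

Throughout, $0<\eps\le1$ and $0\le\delta\le\eps$. We put
\[
\kappa=\frac{\delta}{e^\eps-1}\le\frac\delta\eps\le1 .
\]
The inequality $p\le e^\eps p'+\delta$ is equivalent to $p+\kappa\le e^\eps(p'+\kappa)$. Iterating it gives the following form of group privacy.

\begin{lemma}\label{lem:group}
If $D$ is $(\eps,\delta)$-timing-private and $d_y(\xi,\zeta)\le d$, then for every set $S$,
\[
\Prc[T_D\in S]+\kappa\le e^{\eps d}\big(\Pr\nolimits_{\zeta,y}[T_D\in S]+\kappa\big).
\]
\end{lemma}

\section{Timing Envelopes}\label{sec:envelope}
A slow instance forces every private delay to be slow on nearby instances as well, and this effect weakens exponentially with distance. The following definition records the strongest such constraint. It is modeled on smooth sensitivity~\cite{NRS}. Related distance formulas describe optimal binary-valued mechanisms~\cite{DMS}.

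\begin{definition}[Timing Envelope]
Let $F_{\zeta,y}(s)=\Pr\nolimits_{\zeta,y}[T_P\le s]$. The \emph{timing envelope} of $P$ is
\[
Q_{\xi,y}(s)=\inf_{\zeta:\ d_y(\xi,\zeta)<\infty}\ e^{\eps d_y(\xi,\zeta)}\cdot\frac{F_{\zeta,y}(s)+\kappa}{1-F_{\zeta,y}(s)},
\]
where the fraction is $\infty$ if $F_{\zeta,y}(s)=1$.
\end{definition}

\begin{lemma}\label{lem:env}
The envelope takes values in $[\kappa,\infty]$ and is nondecreasing in $s$. If $d_y(\xi,\xi')\le1$, then $Q_{\xi,y}(s)\le e^\eps Q_{\xi',y}(s)$. Finally,
\[
F_{\xi,y}(s)\ge\frac{Q_{\xi,y}(s)-\kappa}{1+Q_{\xi,y}(s)},
\]
where the right side is read as $1$ if the envelope is infinite.
\end{lemma}
\begin{proof}
Each term of the infimum is at least $\kappa$ and is nondecreasing in $s$. The second claim is the triangle inequality for $d_y$. For the third, take $\zeta=\xi$ and rearrange.
\end{proof}

The envelope limits the speed of every private delay.

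\begin{lemma}\label{lem:limit}
For every $(\eps,\delta)$-timing-private delay $D^*$, every instance $\xi$, every possible $y$ and every $s$,
\[
\Prc[T_{D^*}>s]+\kappa\ \ge\ \frac1{4e}\min\left\{1,\frac1{Q_{\xi,y}(s)}\right\}.
\]
\end{lemma}
\begin{proof}
Let $p_0=\Prc[T_{D^*}\le s]$. The claim is clear if $p_0\le1/2$, so assume $p_0>1/2$. Fix $\zeta$ at finite distance $d$ from $\xi$, and write $F=F_{\zeta,y}(s)$. It suffices to show that
\begin{equation}\label{eq:limit}
(1-p_0+\kappa)(F+\kappa)\ge\frac{e^{-\eps d}}{4e}(1-F).
\end{equation}
Let $p_0,\ldots,p_d$ be the conditional probabilities of $T_{D^*}\le s$ along a shortest path from $\xi$ to $\zeta$. Since $T_{D^*}\ge T_P$, we have $p_d\le F$.

If $F\ge1/2$, then~\eqref{eq:limit} follows from $1-p_0+\kappa\ge e^{-\eps d}(1-p_d)$, which holds by Lemma~\ref{lem:group}. Otherwise there is a $k$ with $p_k>1/2\ge p_{k+1}$. Lemma~\ref{lem:group} then gives
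\[
1-p_0+\kappa\ge\tfrac12e^{-\eps(k+1)}\qquad\text{and}\qquad F+\kappa\ge\tfrac12e^{-\eps(d-k)}.
\]
Multiplying these and using $\eps\le1$ proves~\eqref{eq:limit}.
\end{proof}

\section{Private Deadline Selection}
The envelope suggests that the odds of releasing by time $s$ should be about $Q_{\xi,y}(s)$. Prescribing the distribution function in this way controls events of the form $T_D\le s$. It does not control the probability of releasing between two deadlines, which can be zero on one instance and substantial on a neighbor. In this section we repair this defect without increasing $\eps$.

Let $M=m+1$ and $[M]=\{1,\ldots,M\}$. For a distribution $\nu$ on $[M]$, we write $\nu(\le i)$ and $\nu(>i)$ for its two tails. We call $\nu(\le i)/\nu(>i)$ its \emph{odds at $i$}.

\subsection{Selection with Pure Privacy}

\begin{lemma}\label{lem:select}
There are a number $\Gamma=O(m)$ and a map from nondecreasing sequences $q\in[-\infty,\infty]^m$ to distributions $\nu_q$ on $[M]$ such that:
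\begin{enumerate}
\item If $q'_i-\eps\le q_i\le q'_i+\eps$ for all $i$, then $\nu_q(j)\le e^\eps\nu_{q'}(j)$ for all $j$.
\item For all $i\le m$, we have $\nu_q(>i)\le\Gamma e^{-q_i}$.
\item For all $i\le m$, the odds of $\nu_q$ at $i$ are at most $\Gamma e^{q_i}$.
\end{enumerate}
\end{lemma}

We first describe the map. Put $q_i=-\infty$ for $i\le0$ and $q_i=\infty$ for $i\ge M$. Index $j$ corresponds to the interval $[q_{j-1},q_j]$, and we want an index whose interval lies near $0$. Many indices may qualify, so we favor a few at each dyadic scale.

Let $V=\lfloor\log_2M\rfloor$ and $\alpha=9/10$. For $0\le v\le V+1$, set
\[
\eta_v=\frac{\alpha^v}{400},\qquad R_v=\big(500\lceil M^{1/3}\rceil\alpha^v\big)^3,\qquad r_v=\ln R_v .
\]
Since $\alpha^6>1/2$,
\begin{equation}\label{eq:param}
R_{v+1}\eta_v^3\ge M2^{-v}\qquad(0\le v\le V).
\end{equation}
In particular $r_0\ge\cdots\ge r_{V+1}\ge0$.

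A \emph{candidate} is a pair $(v,j)$ in which $0\le v\le V$ and $j\in[M]$ is a multiple of $2^v$. There are at most $M2^{-v}$ candidates at level $v$. Define
\[
\sigma_j=\min\{q_j,-q_{j-1}\},\qquad \rho_{v,j}=\min\{q_{j+2^{v+1}},-q_{j-2^{v+1}}\},
\]
and give the candidate the \emph{score}
\[
g_{v,j}=\min\{0,\ \sigma_j+r_v,\ \rho_{v,j}-r_{v+1}\}.
\]
Each candidate receives two weights,
\[
f_{v,j}=\min\{\eta_v,\ e^{g_{v,j}}/\eta_v^2\},\qquad w_{v,j}=\max\{0,\ e^{g_{v,j}/3}-\eta_v\}.
\]
Let $A=\sum f_{v,j}$, $Z=\sum w_{v,j}$ and $\lambda=(1-A)/Z$. We select $(v,j)$ with probability
\begin{equation}\label{eq:pi}
\pi_{v,j}=f_{v,j}+\lambda w_{v,j},
\end{equation}
and we let $\nu_q$ be the law of $j$.

The weights $f$ are never normalized, so they can vary at the full rate that privacy allows. The weights $w$ vary more slowly, which leaves room for the normalization. The next two lemmas show that~\eqref{eq:pi} is well defined.

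\begin{lemma}\label{lem:exist}
For any real numbers $a_0\ge\cdots\ge a_{V+1}\ge0$, some candidate $(v,j)$ satisfies $\sigma_j\ge-a_v$ and $\rho_{v,j}\ge a_{v+1}$.
\end{lemma}
\begin{proof}
Let $I_v=\{j\in[M]:q_j\ge-a_v,\ q_{j-1}\le a_v\}$. These sets are intervals of integers with $I_0\supseteq\cdots\supseteq I_{V+1}$. They are nonempty, since each contains the least $j$ with $q_j\ge0$. Let $v\le V$ be the largest level for which $I_v$ contains a multiple of $2^v$; level $0$ qualifies.

Write $I_{v+1}=\{l,\ldots,h\}$. It contains no multiple of $2^{v+1}$, by maximality if $v<V$, and because $2^{V+1}>M$ if $v=V$. Hence $c<l\le h<c+2^{v+1}$ for some multiple $c$ of $2^{v+1}$. The interval $I_v$ contains both $I_{v+1}$ and a multiple of $2^v$, so it contains a multiple $j$ of $2^v$ in $[c,c+2^{v+1}]$. This $j$ has $\sigma_j\ge-a_v$.

Since $l$ and $h$ are the endpoints of $I_{v+1}$, we have $q_{l-1}<-a_{v+1}$ and $q_h>a_{v+1}$. Also $j-2^{v+1}\le l-1$ and $j+2^{v+1}\ge h$. Therefore $\rho_{v,j}\ge a_{v+1}$.
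\end{proof}

\begin{lemma}\label{lem:mass}
We have $A\le1/8$ and $Z\ge7/8$. Consequently $0<\lambda\le8/7$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:exist} with $a_v=r_v$ gives a candidate of score $0$. Its weight $w$ is at least $7/8$.

Let $c$ be the least index with $q_c\ge0$. If $\rho_{v,j}>0$, then $c-2^{v+1}\le j<c+2^{v+1}$. At most four candidates of level $v$ lie in this range, and each has $f_{v,j}\le\eta_v$. Every other candidate of level $v$ has $f_{v,j}\le1/(R_{v+1}\eta_v^2)$. By~\eqref{eq:param}, these contribute at most $\eta_v$ in total. Thus $A\le5\sum_v\eta_v\le1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Item 1.} The sequences $q$ and $q'$ have the same infinite entries. Move the finite entries linearly from $q'$ to $q$ as a parameter runs over $[0,1]$. The sequence stays nondecreasing, so Lemma~\ref{lem:mass} applies throughout. Each score is either identically $-\infty$, or piecewise linear with slopes in $[-\eps,\eps]$.

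Call a candidate \emph{active} if $e^{g_{v,j}}>\eta_v^3$. Split $[0,1]$ into finitely many intervals, on whose interiors the finite scores are affine and the set of active candidates is fixed. We work on one such interval, write a dot for the derivative, and omit subscripts.

An inactive candidate has $w=0$ and $|\dot f|\le\eps f$. Hence $|\dot\pi|\le\eps\pi$ for it. An active candidate has $f=\eta$ and $|\dot w|\le\frac\eps3(w+f)$. Summing over candidates gives $|\dot A|\le\eps A$ and $|\dot Z|\le\frac\eps3(Z+A)$, and so
\[
\frac{|\dot\lambda|}{\lambda}\le\frac{\eps A}{1-A}+\frac\eps3\left(1+\frac AZ\right)\le\frac\eps7+\frac{8\eps}{21}=\frac{11\eps}{21}.
\]
For an active candidate it follows that
\[
|\dot\pi|\le\frac\eps3\lambda(w+f)+\frac{11\eps}{21}\lambda w=\eps\left(\frac67\lambda w+\frac\lambda3f\right)\le\eps\pi .
\]
Each $\pi_{v,j}$ is continuous on $[0,1]$, so it grows by a factor of at most $e^\eps$. Summing over $v$ proves item 1.

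\emph{Item 2.} Let $\phi_{v,j}=e^{g_{v,j}}/\eta_v^2$. An inactive candidate has $f+w=\phi$, and an active one has $f+w=e^{g/3}\le\phi$. Hence $w\le\phi$ and $\pi\le2\phi$ always. With $K=1+20R_0/\eta_0^2=O(m)$, we claim that
\begin{equation}\label{eq:tails}
\sum_{(v,j):\,j>i}\phi_{v,j}\le Ke^{-q_i},\qquad\sum_{(v,j):\,j\le i}\phi_{v,j}\le Ke^{q_i}.
\end{equation}
Consider the first sum at level $v$. If $j\ge i+2^{v+1}$, then $\rho_{v,j}\le-q_i$. By~\eqref{eq:param}, these candidates contribute at most $\eta_ve^{-q_i}$ in total. At most two candidates have $i<j<i+2^{v+1}$. Each has $\sigma_j\le-q_i$, and so contributes at most $R_ve^{-q_i}/\eta_v^2$. Since $R_v/\eta_v^2=\alpha^vR_0/\eta_0^2$, summing over $v$ proves the first bound.

The second bound follows in the same way. We use $\rho_{v,j}\le q_i$ when $j\le i-2^{v+1}$, and $\sigma_j\le q_i$ for the at most two candidates with $i-2^{v+1}<j\le i$.

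Let $\Gamma$ be the least power of $8$ that is at least $10K$. Item 2 follows from~\eqref{eq:tails}.

\emph{Item 3.} The claim is vacuous if $q_i=\infty$, and it follows from~\eqref{eq:tails} if $q_i=-\infty$. For finite $q_i$, we first find a candidate with
\begin{equation}\label{eq:late}
j>i\qquad\text{and}\qquad g_{v,j}\ge\min\{0,-q_i-r_{v+1}\}.
\end{equation}
If $q_i\ge0$, take $(0,i+1)$, which has $\rho_{0,i+1}\ge\sigma_{i+1}=-q_i$. If $q_i<0$, fix $0\le r<-q_i$ and apply Lemma~\ref{lem:exist} with $a_v=\min\{r_v,r\}$. The resulting candidate has $q_j\ge-r>q_i$, so $j>i$. Its score is at least $\min\{0,r-r_{v+1}\}$. There are finitely many candidates, so letting $r$ increase to $-q_i$ gives~\eqref{eq:late}.

If this candidate has score at least $-q_i-r_{v+1}$, then
\[
\nu_q(>i)\ge f_{v,j}\ge\eta_ve^{g_{v,j}}\ge\frac{\eta_v}{R_{v+1}}e^{-q_i}\ge\frac{\eta_0}{R_0}e^{-q_i}\ge\frac1{Ke^{q_i}}.
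\]
Otherwise its score is $0$, so the candidates with $j>i$ have total $w$-weight at least $7/8$. The remaining candidates have total $w$-weight at most $Ke^{q_i}$, by~\eqref{eq:tails}. Then
\[
\nu_q(>i)\ge\frac78\cdot\frac{7/8}{7/8+Ke^{q_i}}.
\]
In both cases $1/\nu_q(>i)\le2(1+Ke^{q_i})$.

If $Ke^{q_i}\ge1/4$, this bounds the odds at $i$ by $10Ke^{q_i}$. If $Ke^{q_i}<1/4$, then~\eqref{eq:tails} gives $\nu_q(\le i)\le2Ke^{q_i}\le1/2$, and the odds are at most $4Ke^{q_i}$.
\end{proof}

\subsection{Selection with Approximate Privacy}
A delay must give probability zero to a deadline that the program cannot meet. When $\delta>0$, the envelope at such a deadline equals $\kappa$, so we still have to remove a small amount of mass. We remove it gradually, which costs only a fraction of $\delta$.

\begin{lemma}\label{lem:approx}
There are an absolute constant $C_0\ge1$ and a map from nondecreasing sequences $Q\in[\kappa,\infty]^m$ to distributions $\mu_Q$ on $[M]$ such that:
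\begin{enumerate}
\item If $e^{-\eps}Q'_i\le Q_i\le e^\eps Q'_i$ for all $i$, then $\mu_Q$ and $\mu_{Q'}$ are $(\eps,\delta/3)$-close.
\item For all $i\le m$, we have $\mu_Q(>i)\le C_0m^2/Q_i$.
\item For all $i\le m$, we have $\mu_Q(\le i)\le(Q_i-\kappa)/(1+Q_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=\nu_q$, where $e^{q_i}=Q_i/(64\Gamma)$. Its odds at $i$ are at most $Q_i/64$, and $\nu(>i)\le64\Gamma^2/Q_i$. If $\delta=0$, we take $\mu_Q=\nu$ and are done. Otherwise, put
\[
\theta_j=\min\{1,Q_j/\kappa-1\}\ \ (j\le m),\qquad\theta_M=1,\qquad N=\sum_j\nu(j)\theta_j,\qquad\mu_Q(j)=\frac{\nu(j)\theta_j}{N}.
\]
The $\theta_j$ are nondecreasing, and they equal $1$ outside the initial segment $B=\{j\le m:Q_j<2\kappa\}$. The bound on the odds gives $\nu(B)\le\kappa/32$, so $N\ge31/32$. Item 2 follows.

Item 3 says that the odds of $\mu_Q$ at $i$ are at most $(Q_i-\kappa)/(1+\kappa)$. It is enough to bound them by $(Q_i-\kappa)/2$. If $i\notin B$, they are at most the odds of $\nu$, and $Q_i/64\le(Q_i-\kappa)/32$. If $i\in B$, they are at most
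\[
\frac{\theta_i\,\nu(B)}{1-\nu(B)}\le\frac{Q_i-\kappa}{31}.
\]

For item 1, mark the quantities belonging to $Q'$ with primes. Let $a=e^\eps-1$, so that $a\kappa=\delta$. For $j\in B'$ we have $Q_j-Q'_j\le2a\kappa$, and hence $\theta_j\le\theta'_j+2a$. For $j\notin B'$ we have $\theta_j\le\theta'_j$. By Lemma~\ref{lem:select}, every $S\subseteq[M]$ therefore satisfies
\[
N\mu_Q(S)\le e^\eps\sum_{j\in S}\nu'(j)\theta_j\le e^\eps N'\mu_{Q'}(S)+2ae^\eps\nu'(B')\le e^\eps N'\mu_{Q'}(S)+\frac{2e\delta}{32}.
\]
Symmetrically, $1-\theta_j\le1-\theta'_j+2a$ for $j\in B$. Also $\nu(j)\le\nu'(j)+a\nu(j)$ for all $j$. Thus
\[
1-N=\sum_{j\in B}\nu(j)(1-\theta_j)\le1-N'+3a\nu(B),
\]
which gives $N'-N\le3\delta/32$. Combining the two estimates,
\[
N'\mu_Q(S)\le e^\eps N'\mu_{Q'}(S)+\frac{(2e+3)\delta}{32}.
\]
Divide by $N'\ge31/32$ and note that $(2e+3)/31<1/3$. The reverse inequality follows by exchanging $Q$ and $Q'$.
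\end{proof}

\section{Timing-Private Delays for Arbitrary Programs}
\subsection{An Instance-Optimal Delay}
The index $m+1$ stands for passing up all $m$ deadlines. To release the output in that case too, a crude bound on the runtime is enough.

\begin{definition}[Runtime Bound]\label{def:bound}
Suppose that $\delta>0$ and that the sizes of adjacent datasets differ by at most one. A \emph{runtime bound} for $P$ is a function $W(n,y)\in\N$, nondecreasing in $n$, such that $\Prc[T_P>W(|x|,y)]\le\delta/12$ for all $\xi=(x,\mathsf{env})$ and all possible $y$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every program $P$ and all integers $0\le s_1<\cdots<s_m$, there is an $(\eps,\delta)$-timing-private delay $D$ such that
\[
\Prc[T_D>s_i]\le Cm^2\left(\Prc[T_{D^*}>s_i]+\frac\delta\eps\right)
\]
for every $(\eps,\delta)$-timing-private delay $D^*$, every instance $\xi$, every possible $y$ and every $i\le m$. If $T_P$ is bounded by a constant, or if $P$ has a runtime bound, then $T_D$ is always finite.
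\end{theorem}
\begin{proof}
Given $\xi$ and $y$, write $F=F_{\xi,y}$ and $Q_i=Q_{\xi,y}(s_i)$, and let $\mu=\mu_Q$. Lemma~\ref{lem:env} and item 3 of Lemma~\ref{lem:approx} give $\mu(\le i)\le F(s_i)$ for all $i\le m$.

The delay draws $\omega$ uniformly from $(F(T_P-1),F(T_P)]$, and lets $J$ be the least $j$ with $\omega\le\mu(\le j)$. Under $\Prc$ the variable $\omega$ is uniform on $(0,1]$, so $J$ has law $\mu$. If $J\le m$, then $F(T_P-1)<\omega\le F(s_J)$, and therefore $T_P\le s_J$. In this case we set $T_D=s_J$. If $J=m+1$, we let $T_D$ be a constant upper bound on $T_P$ if there is one, and $\infty$ otherwise.

By Lemma~\ref{lem:env} and item 1 of Lemma~\ref{lem:approx}, the conditional laws of $J$ on adjacent instances are $(\eps,\delta/3)$-close. Since $T_D$ is a function of $J$, the delay is timing-private. Item 2 of Lemma~\ref{lem:approx} gives
\begin{equation}\label{eq:miss}
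\Prc[T_D>s_i]\le\mu(>i)\le C_0m^2\min\left\{1,\frac1{Q_{\xi,y}(s_i)}\right\}.
\end{equation}
Lemma~\ref{lem:limit} now yields the comparison with $C=4eC_0$.

Finally, suppose that $P$ has a runtime bound $W$. Draw $U$ independently and uniformly from $\{0,\ldots,\lceil3/\delta\rceil-1\}$. When $J=m+1$, we instead release at time $\max\{T_P,W(|x|+U,y)\}$. This preserves~\eqref{eq:miss}.

To check privacy, let $T^\circ$ be defined like $T_D$, but without taking the maximum with $T_P$. It is a function of $(J,|x|+U)$, and the second coordinate is $(0,\delta/3)$-close on adjacent instances. So $T^\circ$ is $(\eps,2\delta/3)$-close on adjacent instances. Since $\Prc[T_D\ne T^\circ]\le\delta/12$, passing from $T^\circ$ to $T_D$ adds at most $(1+e^\eps)\delta/12\le\delta/3$.
\end{proof}

Theorem~\ref{thm:intro} follows by taking as deadlines the distinct values of $\lfloor(1+\gamma)^k\rfloor$ for $0\le k\le\lceil\log_{1+\gamma}H\rceil$. For every integer $1\le s\le H$, one of these lies in $[s,(1+\gamma)s]$.

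\begin{corollary}\label{cor:det}
Suppose that $\delta>0$ and that $T_P$ is determined by $\xi$ and $Y$. Let $0<\beta<1$ and $\delta^*=\delta\beta^2/(C_0m^2)$. If some $(\eps,\delta^*)$-timing-private delay $D^*$ has $\Prc[T_{D^*}\le s_i]\ge\beta$, then the delay of Theorem~\ref{thm:main} has $\Prc[T_D\le s_i]\ge1-\beta$.
\end{corollary}
\begin{proof}
Let $d$ be the $d_y$-distance from $\xi$ to the instances whose runtime with output $y$ exceeds $s_i$. Then $Q_{\xi,y}(s_i)=\kappa e^{\eps d}$. Lemma~\ref{lem:group}, applied to $D^*$, gives $\beta\le(\delta^*/\delta)\kappa e^{\eps d}$. Hence $Q_{\xi,y}(s_i)\ge C_0m^2/\beta$, and~\eqref{eq:miss} applies.
\end{proof}

\subsection{A Matching Lower Bound}
We now show by a packing argument~\cite{HT} that the factor $m^2$ is necessary. This remains true if the delay may overrun each deadline by any amount short of the next one.

\begin{theorem}\label{thm:lower}
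Let $m\ge12$ and $0\le\delta\le\eps/m^2$. There is a $t_0$ such that, for all integers $t_0<s_1<\cdots<s_{m+1}$, some RAM program $P$ with constant output has the following property. For every $(\eps,\delta)$-timing-private delay $D$, there are an input, an index $j\le m$, and an $(\eps,\delta)$-timing-private delay $D^*$ such that on this input
\[
\Pr[T_D\ge s_{j+1}]\ge\frac14\qquad\text{and}\qquad\Pr[T_{D^*}>s_j]+\frac\delta\eps\le\frac{(4e)^3+1}{m^2}.
\]
If $\delta>0$, then $P$ is deterministic and $t_0=O(\log(1/\delta)/\eps)$. If $\delta=0$, then $t_0=O(\log(m)/\eps)$.
\end{theorem}
\begin{proof}
Let $r=\lfloor\ln(m/4)/\eps\rfloor\ge1$. We choose a function $h$, an integer $b$ and a probability $p$ as follows.
\begin{itemize}
\item If $\delta>0$, let $h(k)=\kappa(e^{\eps k}-1)$, let $b\ge0$ be the largest integer with $h(b)\le1/4$, and let $p=1$.
\item If $\delta=0$, let $h(k)=e^{\eps k}/3$, $b=0$ and $p=3/4$.
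\end{itemize}
In both cases,
\begin{equation}\label{eq:h}
h(k+1)=e^\eps h(k)+\delta,\qquad\frac{h(0)}{1+h(0)}=1-p,\qquad1+h(b+k)\ge\frac{e^{\eps k}}{4e}.
\end{equation}
For $\delta>0$, the last bound uses $1+h(b+k)\ge\kappa e^{\eps(b+k)}$ and $\kappa e^{\eps(b+1)}>1/4$.

For $j\le m$, let $x_j$ consist of $r$ copies of the record $j$, and let $z_j$ consist of $b+r$ copies. The program tests whether its input is one of the $z_j$. On $z_j$, it idles until time $s_j$ with probability $p$. In all other cases it halts at a fixed time $t_0=O(b+r)$.

On the empty dataset, some $j$ has $\Pr[s_j\le T_D<s_{j+1}]\le1/m$. By Lemma~\ref{lem:group}, this event has probability at most $e^{\eps r}(1/m+\kappa)\le1/2$ on $x_j$. We also have $\Pr[T_D<s_j]\le1/4$ on $x_j$. If $\delta=0$, this holds because $x_j=z_j$. If $\delta>0$, the event is impossible on $z_j$, so Lemma~\ref{lem:group} bounds its probability on $x_j$ by $h(b)$. Therefore $\Pr[T_D\ge s_{j+1}]\ge1/4$ on $x_j$.

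Now let $k(x)$ be the distance from $x$ to $\{z_l:l\ne j\}$, and let $\psi=h/(1+h)$. The competitor releases at time $s_j$ with probability $\psi(k(x))$, and at time $s_m$ otherwise. This is a valid delay. If $k(x)\ge1$, then $T_P\le s_j$ always. If $k(x)=0$, it releases at $s_j$ exactly when $P$ halts at $t_0$, which has probability $1-p=\psi(0)$.

The function $\psi$ is nondecreasing. By~\eqref{eq:h} and $\delta\le e^\eps-1$,
\[
\psi(k+1)\le e^\eps\psi(k)+\delta\qquad\text{and}\qquad1-\psi(k)\le e^\eps(1-\psi(k+1)).
\]
Since $k(x)$ changes by at most one between adjacent datasets, the competitor is $(\eps,\delta)$-timing-private. Finally, $k(x_j)=b+2r$ and $e^{\eps r}\ge m/(4e)$. So on $x_j$ it misses $s_j$ with probability at most $4e\cdot e^{-2\eps r}\le(4e)^3/m^2$.
\end{proof}

\section{Efficient Delay Programs}\label{sec:programs}
The timing envelope may be hard to compute. In this section we replace it by bounds that the program supplies, and we count every instruction that the delay executes.

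\subsection{Chaining with Timing Ladders}
The following notion is a runtime analogue of the ladder functions of Zhang et al.~\cite{ZCPSX}. It is combined with the output-conditional couplings of~\cite{RV24}.

\begin{definition}[Timing Ladder]
A RAM program $P$ \emph{has a timing ladder} if each run determines integers $T_P\le u_0\le u_1\le\cdots$ such that:
\begin{enumerate}
\item Each $u_k$ can be computed in $O(1)$ instructions from $k$ and the final state of the run.
\item For adjacent instances and any $y$ possible on both, the ladders conditioned on $Y=y$ can be coupled so that $u_k\le u'_{k+1}$ and $u'_k\le u_{k+1}$ for all $k$.
\end{enumerate}
\end{definition}

An OC-timing-stable program with constant $t$ has the ladder $u_k=T_P+kt$. If instead $T_P\le\cost(x)$ always holds, we may let $u_k$ be the maximum of $\cost$ within distance $k$ of $x$, provided that it can be evaluated as in item 1. Item 2 then follows from the triangle inequality.

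\begin{theorem}\label{thm:ram}
Let $P$ have a timing ladder, and let $s_1<\cdots<s_m$ be deadlines. Suppose that $\delta>0$, that $0<\beta<1$, and that $e^{\eps/3}$ is rational. Put
\[
L=\left\lceil\frac1\eps\ln\frac{8C_0m^2}{\kappa\beta}\right\rceil=\frac1\eps\left(\ln\frac\eps\delta+\ln\frac1\beta+2\ln m+O(1)\right).
\]
There is a RAM program $D$ that leaves the output unchanged and for which the chained program $D\circ P$ is $(\eps,\delta)$-OC-timing-private. Conditioned on any run of $P$ with $u_L\le s_i$, the chained program halts by time $s_i+O(mL)$ with probability at least $1-\beta$. It always halts if $P$ has a runtime bound computable in $O(1)$ instructions.
\end{theorem}
\begin{proof}
Let $\kappa'$ be the largest power of $1/8$ that is at most $\kappa$. We use Lemma~\ref{lem:approx} with $(e^\eps-1)\kappa'\le\delta$ in place of $\delta$. The program $D$ proceeds as follows.
\begin{enumerate}
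\item Read $T_P$. For each $i$, compute $d_i=\#\{0\le k<L:u_k\le s_i\}$ and $Q_i=\kappa'e^{\eps d_i}$.
\item Sample $J\sim\mu_Q$.
\item If $J\le m$, set $\tau=s_J$. Otherwise set $\tau=\max\{T_P,W(|x|+U,y)\}$ as in the proof of Theorem~\ref{thm:main}, or $\tau=\infty$ if no runtime bound is supplied.
\item Idle for $\tau-T_P$ steps, and halt.
\end{enumerate}
If $s_i<u_0$, then $Q_i=\kappa'$, and so $\mu_Q(\le i)=0$. Hence $\tau\ge T_P$ always.

The numbers $Q_i/(64\Gamma)$ and $R_v$ are cubes of rationals whose cube roots we can compute directly. Thus every $e^{g_{v,j}/3}$, and every probability in $\mu_Q$, is rational. There are at most $2M$ candidates, so step 2 takes $O(m)$ operations on fractions and one call to \texttt{RAND}. After padding the branches, $D$ executes a fixed number $O(mL)$ of instructions besides idling. The total runtime is $\tau$ plus this fixed number.

Fix adjacent instances and a common output, and couple their ladders. For each coupled pair we have $|d_i-d'_i|\le1$ for all $i$, so the laws of $J$ are $(\eps,\delta/3)$-close. Averaging over the coupling preserves this. Privacy of $\tau$ now follows as in Theorem~\ref{thm:main}.

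If $u_L\le s_i$, then $d_i=L$. In that case $\Pr[J>i]\le C_0m^2/(\kappa'e^{\eps L})\le\beta$.
\end{proof}

The leading term of $L$ cannot be improved. By Lemma~\ref{lem:group}, if an instance within distance $\eps^{-1}\ln(\beta/\kappa)$ surely runs past $s$, then every private delay meets $s$ with probability at most $\beta$.

\subsection{Pairwise Comparisons and Node-Level Privacy}
In these examples the deadlines are the powers of two up to a public horizon $H$. Privacy holds on all inputs. The stated runtimes hold with probability $1-\beta$ whenever $u_L\le H/2$, up to an additive $O(L\log H)$.

\medskip\noindent\textbf{Pairwise comparisons.} Suppose that $n$ records fall into groups of sizes $n_1,n_2,\ldots$, and that $P$ compares all pairs within each group. This is how the slopes are formed in a Theil--Sen regression for each group~\cite{AMSSV}. Assume that $T_P\le\cost(x)=c(1+\sum_gn_g^2)$ for a constant $c$. The cost grows fastest when records join the largest group, so
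\[
u_k=\cost(x)+c\big(2k\max_gn_g+k^2\big).
\]
The two statistics needed here can be computed in linear time. If all groups have bounded size, the chained program takes time $O(n+L^2)$. Padding to the worst case takes time $\Theta(n^2)$.

\medskip\noindent\textbf{Triangle listing.} Let adjacent graphs differ in one vertex and its edges. The algorithm of Chiba and Nishizeki~\cite{CN} lists the triangles of an $n$-vertex graph $G$ with edge set $E$ in time at most
\[
\cost(G)=c\Big(1+n+\sum_{ab\in E}\min\{\deg a,\deg b\}\Big).
\]
Let $P$ be any program that obeys this bound and also computes $n$, $|E|$ and $\cost(G)$. Every graph within distance $k$ of $G$ is isomorphic to a subgraph of the graph obtained by adding $k$ vertices adjacent to all others. The cost is monotone under taking subgraphs, so
\[
u_k=\cost(G)+c\Big(k+3k|E|+k^2n+\tbinom k2(n+k-1)\Big).
\]
Planar graphs have $\cost(G)=O(n)$~\cite{CN}. On them the chained program takes time $O(L^2n+L^3)$, while padding to the worst case takes time $\Theta(n^3)$.

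\subsection{Pure Joint Output/Timing Privacy}
We finish by removing $\delta$ on datasets of unbounded size, at the price of a small change in the output. Ratliff and Vadhan~\cite{RV25} showed that polynomially small error is in general unavoidable in the RAM model. We combine Theorem~\ref{thm:ram} with two known devices. The first is a variant of their private length estimator. The second is mixing with a uniform distribution, as in~\cite{BV}.

\begin{theorem}\label{thm:pure}
Let $P$ be an $\eps_0$-DP RAM program with outputs in $\N$ and a timing ladder, and let $c\ge1$ be an integer. There is an $(\eps_0+\eps,0)$-JOT-DP RAM program $P'$ with the following property. For every $n\ge2$ there is a $k=O(\log n)$ such that, on each input with $n$ records, $P$ and $P'$ can be coupled so that except with probability
\[
O(n^{-c})+\Pr[\max\{Y,u_k\}>n^c],
\]
they have the same output and $P'$ takes time $O(u_k+\log^2n)$. The constants may depend on $c$ and $\eps$.
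\end{theorem}
\begin{proof}
Let $a=\lceil8c/\eps\rceil$. The program first runs rounds $i=0,1,\ldots$ of equal length, and stops in round $i$ with probability
\[
p_i(n)=\tfrac12\min\big\{1,(2^i/(n+a))^{2c}\big\}.
\]
Let $I$ be the last round, so that $\Pr[I=i]=p_i(n)\prod_{j<i}(1-p_j(n))$.

When $n$ increases by one, each $p_j$ shrinks by a factor of at most $(1+1/a)^{2c}\le e^{\eps/4}$. It changes only if $2^j<n+1+a$, and the values $p_j(n+1)$ for these $j$ sum to at most $2/3$. The product therefore grows by a factor of at most
\[
\exp\Big(2\sum_j\big(p_j(n)-p_j(n+1)\big)\Big)\le\exp\big(\tfrac43(e^{\eps/4}-1)\big)\le e^{\eps/2}.
\]
The two changes go in opposite directions, so $I$ is $\eps/2$-DP.

Write $\bar n=n+a$. Summing the $p_i$ gives $\Pr[2^I<\sqrt{\bar n}]\le\bar n^{-c}$. At least $c\log_2\bar n$ rounds have $\bar n\le2^i\le2\bar n^{c+1}$, and each of them stops with probability $1/2$. Hence, except with probability $2\bar n^{-c}$, the number $N=4^{cI+2}$ satisfies
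\begin{equation}\label{eq:N}
16n^c\le N\le n^{O(1)}.
\end{equation}

Fix $\eps'\in[\eps/4,\eps/2]$ with $e^{\eps'/3}$ rational. Consider the program $D\circ P$ of Theorem~\ref{thm:ram} with privacy parameters $(\eps',\eps'N^{-3})$, with $\beta=1/N$, and with the powers of two up to $N$ as deadlines. Let $T$ be its runtime. Define $(y,\tau)=(Y,T)$ if $Y<N$ and $T\le N$, and $(y,\tau)=(0,N)$ otherwise. This pair is $(\eps_0+\eps',\eps'N^{-3})$-DP, and it lies in $\{0,\ldots,N-1\}\times[N]$.

With probability $1-1/N$, the program $P'$ obtains this pair by simulating $D\circ P$ step by step, adding dummy steps if needed to reach exactly $\tau$ steps. With probability $1/N$, it instead draws the pair uniformly and executes $\tau$ dummy steps. In both cases it outputs $y$. We pad the code so that simulated and dummy steps take the same number of instructions. The runtime is then a function of $(I,\tau)$.

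For fixed $N$, let $\pi$ and $\pi'$ be the probabilities of a given pair in the simulation on two adjacent instances. Since $1+\eps'\le e^{\eps_0+\eps'}$,
\[
(1-1/N)\pi+N^{-3}\le e^{\eps_0+\eps'}\big((1-1/N)\pi'+N^{-3}\big).
\]
Composing with $I$ proves pure JOT-DP.

Under~\eqref{eq:N}, both $m$ and $L$ are $O(\log n)$. Let $k$ be the largest value that $L$ can then take. If $\max\{Y,u_k\}\le n^c$, Theorem~\ref{thm:ram} gives $T\le2u_k+O(\log^2n)$ except with probability $1/N$. For large $n$ this is at most $N$, so the simulation returns $Y$. The uniform branch has probability $1/N$, and the finitely many small values of $n$ are absorbed by the constant in $O(n^{-c})$.
\end{proof}

\end{document}
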